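\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ov}{Ov}
\DeclareMathOperator{\re}{Re}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\allowdisplaybreaks

\title{On the optimal overlap of ontological models\\ for noisy qubits and pairs of mixed states}
\author{Claude}
\date{Autonomous unpublished manuscript}

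\begin{document}
\maketitle

\begin{abstract}
Pusey, Barrett, and Rudolph used antidistinguishability to prove that, under preparation independence, the ontic distributions of distinct pure states cannot overlap. Real preparations are mixed, and mixed states can overlap simply because they contain a common component. The largest weight $\Gamma$ of such a component is given by a semi-definite program. It is natural to ask whether an ontological model can have any more overlap than this.

In this paper, we prove that the largest overlap allowed by preparation independence is exactly $\Gamma$ for every finite ensemble of qubit states. For two states in any finite dimension it is at most $2\Gamma$, and it is exactly $\Gamma$ among models that also describe sequential measurements. Antidistinguishability tests cannot give these bounds, on any number of systems. For qubit states whose Bloch vectors lie in a plane through the origin, we classify all preparation-independent models: each ontic state determines a quantum state. Finally, we remove the independence assumption. In arbitrary models of $n$ systems, the same overlap bounds hold as $n\to\infty$, on average over product preparations that differ at one site.
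\end{abstract}

\tableofcontents

\section{Introduction}

An ontological model explains a quantum experiment by classical randomness. Each preparation produces a random \emph{ontic state}, and each measurement responds to the ontic state alone \cite{HS10,Lei14}. If the distributions belonging to different preparations overlap, then the ontic state does not reveal which quantum state was prepared. The theorem of Pusey, Barrett, and Rudolph (PBR) forbids this for pure states, provided that independently prepared systems have independent ontic states \cite{PBR12}.

For mixed states, some overlap is always possible if the states have a common component. As an example, suppose that two devices prepare $\rho_1=q\tau+(1-q)\tau_1$ and $\rho_2=q\tau+(1-q)\tau_2$. The ontic state could record which of $\tau,\tau_1,\tau_2$ was emitted, and the two distributions would then share the weight $q$. Such a model still treats quantum states as real, and its overlap only reflects ignorance of which one is present.

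A sharp PBR theorem for noisy states would say that no model can do better. This does not follow from the theorem for pure states, because a noisy device need not be a random choice among ideal ones. The model only has to describe the preparations that exist, and these may all have full rank. We prove such a theorem for qubit ensembles, and for pairs of states in models that describe sequential measurements.

\subsection{Contributions}

Consider states $\rho_1,\ldots,\rho_r$ with prior probabilities $\eta_1,\ldots,\eta_r$. The overlap of a model with densities $p_i$ is $\int\!d\mu\,\min_i\eta_ip_i$, which is the classical antidistinguishability error studied by Mishra, Nussbaum, and Wilde \cite{MNW24}. We compare it with
\begin{equation}\label{eq:gamma}
\Gamma:=\max\{\Tr[Y]:0\le Y\le\eta_i\rho_i\ \text{for all }i\}.
\end{equation}
\begin{itemize}
\item For any finite number of qubit states, the largest overlap of a preparation-independent model equals $\Gamma$. For two states in any finite dimension, it lies between $\Gamma$ and $2\Gamma$. For an arbitrary ensemble, it vanishes if and only if $\Gamma$ does (Theorem~\ref{thm:overlap}).
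\item For two states in any finite dimension, the largest overlap equals $\Gamma$ among preparation-independent models that also describe sequential measurements (Corollary~\ref{cor:seq}).
\item For qubit states with Bloch vectors in a plane through the origin, and so for any two qubit states, a model is preparation independent if and only if the states can be prepared from its ontic state (Theorem~\ref{thm:class}). For these ensembles, the maximal multivariate Chernoff divergence of \cite{MNW24} is therefore the infimum of the antidistinguishability exponents of such models (Corollary~\ref{cor:chernoff}).
\item The overlap bounds remain true with no independence assumption, on average and in the limit of many systems. If the model reproduces quantum statistics only up to a total error $\varepsilon$, then the bounds increase by at most $\varepsilon$ (Theorem~\ref{thm:free}).
\end{itemize}
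The proofs use photon counting behind a Fourier interferometer and a measurement in Greenberger--Horne--Zeilinger (GHZ) bases. Tests other than antidistinguishability are needed: for a non-orthogonal pair of pure qubit states with depolarizing noise $\epsilon$, the optimal overlap is of order $\epsilon$, whereas antidistinguishability certifies at best order $\sqrt\epsilon$ (Example~\ref{ex:noise}).

\subsection{Literature review}

The PBR paper contains a noise-tolerant bound in terms of the error of an antidistinguishing measurement. Such measurements were optimized in \cite{BJOP14} and studied under noise in \cite{DSR16}. The limitation in Example~\ref{ex:noise} rests on the supermultiplicative quantity $\kappa$ of \cite{MNW24}. Overlaps of mixed preparations were bounded in \cite{RRS24}, where each preparation is a specified mixture of pure preparations. To the best of our knowledge, the optimal overlap for noisy states has not been determined before.

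Without preparation independence, overlapping models of pure states exist \cite{LJBR12}, but their overlaps must be small for suitable families of states \cite{BCLM14,Bra14,Real26}. Closest to Theorem~\ref{thm:free} are Mansfield's approximate PBR theorem for randomly sampled preparations under a weakened independence condition \cite{Man16}, and the exclusion game of \cite{PJO15}. Both concern pure states. Sequential measurements were used to constrain ontological models in \cite{RLE20}.

Models in which the ontic state determines a quantum state are Matsumoto's reverse tests \cite{Mat13}. For two equiprobable states, \eqref{eq:gamma} is equivalent to his program for the maximal total variation distance. Lemma~\ref{lem:quad} is related to his characterization of the right logarithmic derivative Fisher information by reverse estimation \cite{Mat05}. In those works a preparation channel is assumed, whereas we assume only that measurement statistics are reproduced. The quantum Blackwell theorems of \cite{Shm05,Bus12} pass from statistics to channels with the help of an auxiliary quantum system, which an ontological model does not have.

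The proof of Theorem~\ref{thm:class} uses products of complex numbers in the manner of Mermin's inequality \cite{Mer90}. Related arguments appear for steering \cite{CHRW11} and for tensor powers of cones \cite{AMH23}. Section~\ref{sec:free} uses the known technique of removing correlations by conditioning on a few random coordinates \cite{Mon08,RT12}.

\subsection{Paper organization}

Section~\ref{sec:back} gives the definitions. Section~\ref{sec:overlap} proves the overlap bounds under preparation independence, and Section~\ref{sec:class} gives the classification. Section~\ref{sec:free} treats sequential models and models without independence. Two shorter proofs are placed in the appendices.

\section{Mathematical background}\label{sec:back}

\subsection{Ontological models}

All Hilbert spaces are finite dimensional. Let $r\ge2$ and $[r]:=\{1,\ldots,r\}$, and let $\mathbb S_r$ be the probability simplex in $\mathbb R^r$. We fix an ensemble $\{(\eta_i,\rho_i):i\in[r]\}$ with all $\eta_i>0$. For $\bi\in[r]^n$, write $\rho_\bi:=\rho_{i_1}\otimes\cdots\otimes\rho_{i_n}$ and $\eta_\bi:=\eta_{i_1}\cdots\eta_{i_n}$.

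Positive operator-valued measures (POVMs) have finitely many outcomes. An \emph{instrument} is a finite family of completely positive maps whose sum is trace preserving. A \emph{decision rule} is a finite family of measurable functions $\delta_x\ge0$ with $\sum_x\delta_x=1$. Let $P=(P_1,\ldots,P_r)$ be probability measures on a measurable space $\Omega$, with densities $p=(p_1,\ldots,p_r)$ relative to a finite measure $\mu$.

\begin{definition}\label{def:model}
We call $P$ an \emph{$n$-copy model} if for every POVM $\{M_x\}$ on $n$ systems there is a decision rule on $\Omega^n$ such that
\begin{equation}\label{eq:model}
\int\! d(P_{i_1}\otimes\cdots\otimes P_{i_n})\ \delta_x=\Tr[M_x\rho_\bi]\qquad\text{for all }x\text{ and }\bi\in[r]^n.
\end{equation}
We call $P$ an \emph{independent model} if it is an $n$-copy model for every $n$.
\end{definition}

These are the assumptions of PBR. The decision rule may depend on the POVM in any way, and it need not be local. We also apply the definition to positive semi-definite operators $\rho_i$ and finite measures $P_i$, in which case it forces $P_i(\Omega)=\Tr[\rho_i]$.

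We call $P$ a \emph{preparation model} if there is a measurable family of states $\tau_\omega$ with $\rho_i=\int\!dP_i(\omega)\,\tau_\omega$ for all $i$. Every preparation model is independent, as one can take $\delta_x=\Tr[M_x(\tau_{\omega_1}\otimes\cdots\otimes\tau_{\omega_n})]$.

\subsection{Overlap and common components}

The \emph{overlap} of $P$ is
\begin{equation}
\Ov(P):=\int\!d\mu\ \min_{i\in[r]}\eta_ip_i .
\end{equation}
Some preparation model has overlap $\Gamma$. Indeed, let $Y$ be optimal in \eqref{eq:gamma} and take $\Omega=\{0,1,\ldots,r\}$. Let $P_i$ give weight $\Tr[Y]/\eta_i$ to the point $0$ and the remaining weight to the point $i$. The states $\tau_0\propto Y$ and $\tau_i\propto\eta_i\rho_i-Y$ then prepare the ensemble, where the state at a point of zero weight is arbitrary.

The dual of \eqref{eq:gamma} is strictly feasible, so strong duality gives
\begin{equation}\label{eq:dual}
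\Gamma=\inf\Big\{\sum_i\eta_i\Tr[A_i\rho_i]:A_i>0\text{ for all }i,\ \sum_iA_i\ge\I\Big\}.
\end{equation}

A \emph{linear form} $\ell$ is a list of $r$ complex coefficients. We write $\ell(p):=\sum_i\ell_ip_i$ and $\ell(\rho):=\sum_i\ell_i\rho_i$, and $\bar\ell$ denotes the form with conjugate coefficients. A form is \emph{positive} if all its coefficients are strictly positive.

\section{Optimal overlap under preparation independence}\label{sec:overlap}

\begin{theorem}\label{thm:overlap}
Let $\Gamma_{\rm ind}$ be the supremum of $\Ov(P)$ over all independent models of the ensemble.
\begin{enumerate}
\item[(a)] If $\rho_1,\ldots,\rho_r$ are qubit states, then $\Gamma_{\rm ind}=\Gamma$.
\item[(b)] If $r=2$, in any dimension, then $\Gamma\le\Gamma_{\rm ind}\le2\Gamma$.
\item[(c)] For any $r$ and any dimension, $\Gamma_{\rm ind}=0$ if and only if $\Gamma=0$, that is, if and only if the supports of the states have no common non-zero vector.
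\end{enumerate}
\end{theorem}

We have already seen that $\Gamma_{\rm ind}\ge\Gamma$. Part (c) is proved in Appendix~\ref{app:zero}. For the other parts, we first derive an inequality that every independent model satisfies, and then apply it to the feasible points of \eqref{eq:dual}.

\subsection{A photon-counting inequality}

Let $\{\K_b\}$ be an instrument whose output is a qubit. For each outcome $b$, let $d_b$ be a real form, $\theta_b$ a complex form, and $s_b$ a positive form. For $h>0$, set
\begin{equation}\label{eq:F}
F:=\sum_b\Big(\Tr[\K_b(d_b(\rho))]+\frac2h\re\bra1\K_b(\theta_b(\rho))\ket0-\frac1{h^2}\bra1\K_b(s_b(\rho))\ket1\Big).
\end{equation}

\begin{lemma}\label{lem:quad}
Let $P$ be an independent model of positive semi-definite operators $\rho_1,\ldots,\rho_r$. If $s_b=s$ does not depend on $b$, then, with the convention $0/0=0$,
\begin{equation}\label{eq:quad}
F\le\int\!d\mu\ \max_b\Big(d_b(p)+\frac{|\theta_b(p)|^2}{s(p)}\Big).
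\end{equation}
\end{lemma}

The idea is to correlate a photon count, which is non-negative, with a function of the ontic states that is almost non-negative. Quantum theory fixes this correlation, and it would be negative if \eqref{eq:quad} failed. The model might try to spoil the test through its choice of the outcomes $b$. We therefore count photons in many modes at once, and Parseval's identity shows that it cannot spoil all of them.

\begin{proof}
If $s(\rho)=0$, both sides vanish. Otherwise, rescale all forms by one positive constant so that $\Tr[s(\rho)]=1$. The integral does not depend on the dominating measure, so take the probability measure $\mu=\sum_is_iP_i$. Then $s(p)=1$ and the densities are bounded. Define
\begin{gather}
\tau:=\sum_b\K_b(s(\rho)),\qquad\Theta:=\sum_b\K_b(\theta_b(\rho)),\qquad D:=\sum_b\Tr[\K_b(d_b(\rho))],\\
T:=\int\!d\mu\ \max_b\big(d_b(p)+|\theta_b(p)|^2\big)-D,\\
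g:=\bra1\Theta\ket0,\qquad\alpha:=\bra1\tau\ket0,\qquad V:=\bra1\tau\ket1-|\alpha|^2\ge0 .
\end{gather}
We claim that
\begin{equation}\label{eq:claim}
\Tr[\Theta]=0\quad\Longrightarrow\quad T\ge0\ \text{ and }\ |g|^2\le TV.
\end{equation}

Let us first deduce the lemma. With $c:=\Tr[\Theta]$, apply \eqref{eq:claim} to the forms $\theta_b-cs$ and $d_b+\bar c\,\theta_b+c\,\bar\theta_b-|c|^2s$. This leaves $d_b(p)+|\theta_b(p)|^2$ unchanged, and it replaces $T$ by $T-|c|^2$ and $g$ by $g-c\alpha$. The Cauchy--Schwarz inequality then gives
\begin{equation}
|g|\le|c||\alpha|+\sqrt{(T-|c|^2)V}\le\sqrt{T\bra1\tau\ket1}.
\end{equation}
Hence $F\le D+2|g|/h-\bra1\tau\ket1/h^2\le D+T$, which is \eqref{eq:quad}. It remains to prove \eqref{eq:claim}, so assume that $\Tr[\Theta]=0$.

\medskip\noindent\textbf{Step 1: the measurement.}
Let $n\ge3$ be odd. Apply the instrument to each of $n$ systems, with outcomes $B_1,\ldots,B_n$. Identify the $j$th output qubit with the zero- and one-photon subspace of a bosonic mode with annihilation operator $a_j$. Then measure the commuting number operators
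\begin{equation}
\hat N_k:=c_k^\dagger c_k,\qquad c_k:=\frac1{\sqrt n}\sum_{j\in[n]}e^{-2\pi\ii jk/n}a_j,\qquad k\in[n-1].
\end{equation}
There are at most $n$ photons, so the whole procedure is a finite POVM.

Draw $\omega_1,\ldots,\omega_n$ independently from $\mu$, and draw the outcomes $B_j$ and $N_k$ from the decision rule of this POVM. By multilinearity, \eqref{eq:model} implies that for any forms $\ell_{j,b}$ and any function $f$,
\begin{equation}\label{eq:multi}
\E\Big[f(N_k)\prod_j\ell_{j,B_j}(p(\omega_j))\Big]=\Tr\Big[f(\hat N_k)\bigotimes_j\sum_b\K_b(\ell_{j,b}(\rho))\Big].
\end{equation}
Taking every form to be $s$ shows that $N_k$ has the distribution of $\hat N_k$ in the state $\tau^{\otimes n}$.

The phases in $c_k$ sum to zero, so we may replace each $a_j$ in $c_k$ by the centered operator $a_j-\alpha$. In the resulting expansions of $\E[N_k]$ and $\E[N_k^2]$, a term vanishes if some site occurs in it exactly once. Consequently,
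\begin{equation}\label{eq:moments}
\E[N_k]=V,\qquad\E[N_k^2]=O(1),
\end{equation}
uniformly in $n$ and $k$.

\medskip\noindent\textbf{Step 2: choice of a mode.}
Set $y_j:=\theta_{B_j}(p(\omega_j))$ and
\begin{equation}
C:=\frac1n\sum_j|y_j|^2,\qquad W_k:=\frac1n\sum_je^{4\pi\ii jk/n}y_j^2 .
\end{equation}
By \eqref{eq:multi}, the bounded variables $d_{B_j}(p(\omega_j))$ have mean $D$ and are pairwise uncorrelated. The weak law of large numbers therefore gives
\begin{equation}
0\le C\le\frac1n\sum_j\max_b\big(d_b(p(\omega_j))+|\theta_b(p(\omega_j))|^2\big)-\frac1n\sum_jd_{B_j}(p(\omega_j))\longrightarrow T
\end{equation}
in probability. In particular, $T\ge0$.

Since $n$ is odd, Parseval's identity gives $\sum_k|W_k|^2\le\frac1n\sum_j|y_j|^4=O(1)$. We can thus choose a deterministic $k=k(n)\in[n-1]$ with $\E|W_k|^2=O(1/n)$. For this $k$ and any fixed $\gamma>0$, the event
\begin{equation}
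\mathcal G:=\{C+|W_k|\le T+\gamma\}
\end{equation}
has probability tending to one.

\medskip\noindent\textbf{Step 3: the quantum prediction.}
Write $e_j:=e^{2\pi\ii jk/n}$, so that $\sum_je_j=\sum_je_j^2=0$. For $z\in\mathbb C$, define
\begin{equation}
\Phi(z):=\prod_j\Big(1+\frac{2\ii}{\sqrt n}\re(ze_jy_j)\Big),\qquad
\Sigma_j:=\tau+\frac{\ii}{\sqrt n}\big(ze_j\Theta+\bar z\bar e_j\Theta^\dagger\big).
\end{equation}
Each $\Sigma_j$ has trace one. Let $m_j^-:=\bra1\Sigma_j\ket0$ and $m_j^+:=\bra0\Sigma_j\ket1$. Then \eqref{eq:multi} gives
\begin{align}
\E[N_k\Phi(z)]&=\Big(\frac1{\sqrt n}\sum_je_jm_j^+\Big)\Big(\frac1{\sqrt n}\sum_j\bar e_jm_j^-\Big)+\frac1n\sum_j\big(\bra1\Sigma_j\ket1-m_j^+m_j^-\big)\\
&=(\ii\bar z\bar g)(\ii zg)+V+O(n^{-1/2})\\
&=V-|z|^2|g|^2+O(n^{-1/2}),\label{eq:qside}
\end{align}
uniformly on each disc $|z|\le L$.

\medskip\noindent\textbf{Step 4: positivity.}
Let $Z:=n^{-1/2}\sum_je_jy_j$. The expansion $\ln(1+\ii x)=\ii x+x^2/2+O(|x|^3)$ gives
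\begin{equation}\label{eq:expand}
\Phi(z)=\exp\big(2\ii\re(zZ)+|z|^2C+\re(z^2W_k)\big)+O(n^{-1/2}).
\end{equation}
This holds uniformly over $|z|\le L$ and over all ontic states and outcomes. Set $T_1:=T+2\gamma$ and
\begin{equation}
G:=\int_{|z|\le L}\!d^2z\ e^{-T_1|z|^2}\Phi(z).
\end{equation}
The variable $G$ is real because $\Phi(-z)=\overline{\Phi(z)}$, and it is bounded uniformly in $n$.

On $\mathcal G$, the real quadratic form $(T_1-C)|z|^2-\re(z^2W_k)$ is at least $\gamma|z|^2$. If we insert the main term of \eqref{eq:expand} and integrate over the whole plane, we obtain the Fourier transform of a centered Gaussian, which is positive. The region $|z|>L$ contributes at most $(\pi/\gamma)e^{-\gamma L^2}$ in absolute value. Thus $G\ge-(\pi/\gamma)e^{-\gamma L^2}-O(n^{-1/2})$ on $\mathcal G$.

By \eqref{eq:moments} and the Cauchy--Schwarz inequality, the complement of $\mathcal G$ contributes $o(1)$ to $\E[N_kG]$. Since $N_k\ge0$, letting $n\to\infty$ and using \eqref{eq:qside} yields
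\begin{equation}
\int_{|z|\le L}\!d^2z\ e^{-T_1|z|^2}\big(V-|z|^2|g|^2\big)\ge-\frac\pi\gamma\,e^{-\gamma L^2}V.
\end{equation}
As $L\to\infty$, this becomes $V-|g|^2/T_1\ge0$. Letting $\gamma\to0$ proves \eqref{eq:claim}.
\end{proof}

\subsection{From the dual program to an instrument}\label{sec:split}

A \emph{splitting} consists of finitely many vectors $u_b,v_b$, complex numbers $\alpha_{bi},\beta_{bi}$, and probability vectors $(t_{bi})_{i\in[r]}$ such that
\begin{equation}
\sum_b\proj{u_b}=\I,\qquad\sum_i\alpha_{bi}=1,\qquad\sum_i\beta_{bi}=0 .
\end{equation}
We require $\alpha_{bi}=\beta_{bi}=0$ when $t_{bi}=0$, and we omit those terms from all sums. The vectors $u_{bi}:=\alpha_{bi}u_b+\beta_{bi}v_b$ add up to $u_b$. The \emph{cost} of the splitting is
\begin{equation}
\operatorname{cost}:=\sum_{b,i}\frac{\eta_i}{t_{bi}}\bra{u_{bi}}\rho_i\ket{u_{bi}} .
\end{equation}

Define forms $d_b$, $\theta_b$, and $s_b^0$ by the following identity in $m\in\mathbb C$:
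\begin{equation}\label{eq:forms}
d_b(p)+2\re\big(\bar m\,\theta_b(p)\big)-|m|^2s_b^0(p)=-\sum_i\frac{\eta_ip_i}{t_{bi}}\,|\alpha_{bi}+\beta_{bi}m|^2 .
\end{equation}
The numbers $x_i=\alpha_{bi}+\beta_{bi}m$ add up to one, so $\sum_i|x_i|^2/t_{bi}\ge1$. Let $s_b$ be any positive form whose coefficients are at least those of $s_b^0$. Maximizing over $m$ gives
\begin{equation}\label{eq:pointwise}
d_b(p)+\frac{|\theta_b(p)|^2}{s_b(p)}\le-\min_i\eta_ip_i .
\end{equation}

Finally, define an instrument by $\K_b(X):=K_bXK_b^\dagger$, where
\begin{equation}\label{eq:kraus}
K_b:=\big(\ket0\!\bra{u_b}+h\ket1\!\bra{v_b}\big)\Big(\I+h^2\sum_{b'}\proj{v_{b'}}\Big)^{-1/2}.
\end{equation}
As $h\to0$, the three terms in \eqref{eq:F} tend to $\bra{u_b}d_b(\rho)\ket{u_b}$, $2\re\bra{v_b}\theta_b(\rho)\ket{u_b}$, and $-\bra{v_b}s_b(\rho)\ket{v_b}$. Comparing with \eqref{eq:forms}, we obtain
\begin{equation}\label{eq:limit}
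\lim_{h\to0}(-F)=\operatorname{cost}+\sum_b\bra{v_b}(s_b-s_b^0)(\rho)\ket{v_b}.
\end{equation}
If all the $s_b$ coincide, then Lemma~\ref{lem:quad} and \eqref{eq:pointwise} give $\Ov(P)\le-F$ for every independent model. In that case, \eqref{eq:limit} is an upper bound on $\Gamma_{\rm ind}$.

\begin{lemma}\label{lem:split}
Let $A_1,\ldots,A_r$ be feasible in \eqref{eq:dual}. In each of the following cases, there is a splitting of the stated kind with cost at most $\sum_i\eta_i\Tr[A_i\rho_i]$.
\begin{enumerate}
\item[(a)] For qubit states, one in which $v_b=0$ and $\beta_b=0$ for all but at most one $b$.
\item[(b)] For $r=2$, one in which $\alpha_b=(0,1)$, $\beta_b=(1,-1)$, and $0<t_{b1}<1$ for all $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S:=\sum_iA_i\ge\I$.

(a) Let $\lambda_2\le\lambda_1\le1$ be the eigenvalues of $S^{-1}$. Because the dimension is two, we have
\begin{equation}
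\I=\proj u+\lambda_2\sum_iA_i
\end{equation}
for a vector $u$ with $\bra uS^{-1}\ket u=\lambda_1-\lambda_2$. Write each $\lambda_2A_i$ as a sum of two operators $\proj{u_b}$. For these $b$, take $v_b=0$, $\beta_b=0$, and $\alpha_{bi}=t_{bi}=1$. Their total cost is $\lambda_2\sum_i\eta_i\Tr[A_i\rho_i]$.

If $u\ne0$, add one more outcome $*$ with $u_*:=u$ and
\begin{equation}
u_{*i}:=A_iS^{-1}u,\qquad t_{*i}:=\frac{\bra uS^{-1}A_iS^{-1}\ket u}{\lambda_1-\lambda_2}.
\end{equation}
These vectors add up to $u$, and these weights add up to one. Complete $u$ to a basis $u,v_*$ of $\mathbb C^2$, and let $\alpha_{*i},\beta_{*i}$ be the coordinates of $u_{*i}$. The Cauchy--Schwarz inequality gives $A_i\proj xA_i\le\bra xA_i\ket x\,A_i$ for every vector $x$. With $x=S^{-1}u$, it reads $\proj{u_{*i}}/t_{*i}\le(\lambda_1-\lambda_2)A_i$. The total cost is therefore at most $\lambda_1\sum_i\eta_i\Tr[A_i\rho_i]$.

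(b) Let $R:=S^{-1}A_1S^{-1}>0$. We have $\I-R\ge S^{-1}-R=S^{-1}A_2S^{-1}>0$. Let $\{u_b\}$ be an orthonormal eigenbasis of $R$, with eigenvalues $t_{b1}\in(0,1)$, and set $v_b:=A_1S^{-1}u_b$. Then $u_{bi}=A_iS^{-1}u_b$, and
\begin{align}
\sum_b\frac{\proj{u_{b1}}}{t_{b1}}&=A_1S^{-1}R^{-1}S^{-1}A_1=A_1,\\
\sum_b\frac{\proj{u_{b2}}}{t_{b2}}&=A_2S^{-1}(\I-R)^{-1}S^{-1}A_2\le A_2 .
\end{align}
This gives the bound on the cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}(a) and (b)]
For (a), use the splitting of Lemma~\ref{lem:split}(a). At most one form $s_b^0$ is non-zero. For $\gamma>0$, take every $s_b$ to be the form $\sum_{b'}s_{b'}^0(p)+\gamma\sum_ip_i$. Since $v_b=0$ for all but the exceptional outcome, the last sum in \eqref{eq:limit} is $O(\gamma)$. Letting $\gamma\to0$ and using \eqref{eq:dual} gives $\Gamma_{\rm ind}\le\Gamma$.

For (b), use the splitting of Lemma~\ref{lem:split}(b), with every $t_{bi}$ replaced by $1/2$. This at most doubles the cost. The forms $s_b^0(p)=2\eta_1p_1+2\eta_2p_2$ are now positive and equal. Hence \eqref{eq:limit} and \eqref{eq:dual} give $\Gamma_{\rm ind}\le2\Gamma$.
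\end{proof}

\subsection{Optimal overlap versus antidistinguishability bounds}

Take uniform priors, so that $r\Ov(P)=\int\!d\mu\,\min_ip_i$. The PBR argument uses a POVM $\{M_\bi\}$ meant to antidistinguish the $r^n$ product states. It rests on the following consequence of \eqref{eq:model}:
\begin{equation}\label{eq:pbr}
\Big(\int\!d\mu\ \min_ip_i\Big)^n\le\sum_\bi\Tr[M_\bi\rho_\bi].
\end{equation}
Recall from \cite{MNW24} the quantity $\kappa:=\max\{\Tr[Y]:-\rho_i\le Y\le\rho_i\text{ for all }i\}$. As shown there, these two-sided constraints are preserved under tensor products. An optimal $Y$ thus satisfies $Y^{\otimes n}\le\rho_\bi$ for all $\bi$, and the right-hand side of \eqref{eq:pbr} is at least $\kappa^n$. So \eqref{eq:pbr} never gives a bound below $\kappa$.

\begin{example}\label{ex:noise}
Let $\rho_\pm=(\I+x\sigma_X\pm y\sigma_Y)/2$, where $x,y>0$, $x+y\ge1$, and $v^2:=x^2+y^2\le1$. Conjugation by $\sigma_X$ exchanges the two states, so it suffices to consider $Y=(a\I+b\sigma_X)/2$. The constraints $0\le Y\le\rho_\pm$ read $|b|\le a$ and $\sqrt{(x-b)^2+y^2}\le1-a$. They imply $a\le1-y\le x$, so the best choice is $b=a$.

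For $\kappa$, the choice $b^2=(1-v^2)/(1-x^2)$, $b\ge0$, and $a=xb$ is feasible, since then $(1\pm a)^2=(x\pm b)^2+y^2$ and $a\le1$. Therefore,
\begin{equation}
\max_{P\text{ independent}}\int\!d\mu\ \min\{p_+,p_-\}=\frac{1-v^2}{2(1-x)},\qquad\kappa\ge x\sqrt{\frac{1-v^2}{1-x^2}} .
\end{equation}
As $v\to1$ at a fixed angle, the first quantity is of order $1-v$ and the second is at least of order $\sqrt{1-v}$.

The PBR pair $\ket0,\ket+$ with one percent depolarizing noise is unitarily equivalent to the case $x=y=0.99/\sqrt2$. The optimal value is then about $0.033$, whereas $\kappa>0.138$.
\end{example}

\section{All independent models of coplanar qubit states}\label{sec:class}

Call qubit states \emph{coplanar} if their Bloch vectors lie in a plane through the origin. Any two qubit states are coplanar, and so are the depolarized BB84 and trine states. For such ensembles we can describe every independent model, and we obtain an explicit statement for each finite $n$.

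\begin{theorem}\label{thm:class}
Let $\rho_1,\ldots,\rho_r$ be coplanar qubit states. Every $n$-copy model of these states is a preparation model of the states
\begin{equation}
2^{-1/n}\rho_i+(1-2^{-1/n})\,\I/2,\qquad i\in[r].
\end{equation}
Moreover, $P$ is an independent model of $\rho_1,\ldots,\rho_r$ if and only if it is a preparation model of them.
\end{theorem}

\begin{proof}
Choose a basis in which the diagonal entries of every $\rho_i$ equal $1/2$, and set $y_i:=2\bra0\rho_i\ket1$. For $x\in\{0,1\}^n$, let $\bar x$ be the complementary string. The operators
\begin{equation}
M_{x,c}:=\tfrac18\big(\ket x+c\ket{\bar x}\big)\big(\bra x+\bar c\bra{\bar x}\big),\qquad c\in\{1,\ii,-1,-\ii\},
\end{equation}
form a POVM, and $\sum_c\bar c\,\Tr[M_{x,c}\rho_\bi]=\frac12\bra x\rho_\bi\ket{\bar x}$.

Let $z$ be a complex form, and write $z^{(0)}:=z$ and $z^{(1)}:=\bar z$. The following sum factorizes over the sites:
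\begin{equation}\label{eq:ghz}
\sum_{\bi,x,c}\bar c\,\Big(\prod_jz^{(x_j)}_{i_j}\Big)\Tr[M_{x,c}\rho_\bi]=\frac12\Big(\re\sum_iz_iy_i\Big)^n .
\end{equation}
In an $n$-copy model, the left-hand side of \eqref{eq:ghz} equals
\begin{equation}
\int\!d\mu^{\otimes n}\ \sum_{x,c}\bar c\,\delta_{x,c}\prod_jz^{(x_j)}(p(\omega_j)).
\end{equation}
Since $|\bar z(p)|=|z(p)|$, its absolute value is at most $(\int\!d\mu\,|z(p)|)^n$. Hence
\begin{equation}\label{eq:support}
2^{-1/n}\re\sum_iz_iy_i\le\int\!d\mu\ |z(p)|\qquad\text{for all }z\in\mathbb C^r.
\end{equation}

Let $\mathcal Y\subset\mathbb C^r$ be the set of vectors $(\int\!d\mu\,\zeta p_i)_{i\in[r]}$, where $\zeta$ ranges over measurable functions with $|\zeta|\le1$. This set is convex, and it is compact by the Banach--Alaoglu theorem. Its support function is the right-hand side of \eqref{eq:support}. By the separation theorem, $2^{-1/n}y\in\mathcal Y$. For the corresponding function $\zeta$, the states
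\begin{equation}
\tau_\omega:=\frac12\begin{pmatrix}1&\zeta(\omega)\\ \overline{\zeta(\omega)}&1\end{pmatrix}
\end{equation}
prove the first assertion. If $P$ is independent, then $y\in\mathcal Y$ because $\mathcal Y$ is closed, and so $P$ is a preparation model. The converse was noted in Section~\ref{sec:back}.
\end{proof}

For the noisy PBR pair of Example~\ref{ex:noise}, the theorem with $n=20$ already bounds $\int\!d\mu\,\min\{p_+,p_-\}$ by $0.133$. This is smaller than any bound that \eqref{eq:pbr} can give.

The classification also settles the asymptotic version of the overlap question for these ensembles. By \cite{MNW24}, the overlap of $P_1^{\otimes n},\ldots,P_r^{\otimes n}$ decays with the exponent
\begin{equation}
\xi_{\rm cl}(P):=-\ln\inf_{\mathbf s\in\mathbb S_r}\mathbb H_{\mathbf s}(P),\qquad\mathbb H_{\mathbf s}(P):=\int\!d\mu\ p_1^{s_1}\cdots p_r^{s_r}.
\end{equation}
The same paper identifies the maximal multivariate quantum Chernoff divergence $\xi_{\max}(\rho_1,\ldots,\rho_r)$ as the infimum of $\xi_{\rm cl}(P)$ over preparation models on finite sets.

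\begin{corollary}\label{cor:chernoff}
For coplanar qubit states, $\xi_{\max}(\rho_1,\ldots,\rho_r)$ equals the infimum of $\xi_{\rm cl}(P)$ over all independent models.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:chernoff}.
\end{proof}

\section{Optimal overlap without preparation independence}\label{sec:free}

We now allow $n$ systems to have a single joint ontic state, with no product structure.

\begin{definition}
An \emph{$n$-system model with error $\varepsilon$} is a family of probability measures $(P_\bi)_{\bi\in[r]^n}$ on an arbitrary measurable space, such that every POVM $\{M_x\}$ has a decision rule with
\begin{equation}
\frac12\sum_{\bi,x}\eta_\bi\,\Big|\int\!dP_\bi\ \delta_x-\Tr[M_x\rho_\bi]\Big|\le\varepsilon .
\end{equation}
It is \emph{sequential} if every instrument $\{\mathcal J_y\}$ on the $n$ systems has a decision rule $\{\delta_y\}$ with the following property. For every family of subsequent POVMs $\{M^y_x\}_x$, there are decision rules $\{\delta^y_x\}_x$ with
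\begin{equation}
\frac12\sum_{\bi,y,x}\eta_\bi\,\Big|\int\!dP_\bi\ \delta_y\,\delta^y_x-\Tr[M^y_x\mathcal J_y(\rho_\bi)]\Big|\le\varepsilon .
\end{equation}
\end{definition}

Sequentiality says that the first outcome does not depend on which measurement is chosen afterwards. It holds in any model that reproduces successive measurements by updating the ontic state. Products of a preparation model are sequential with error zero.

Let $I=(I_1,\ldots,I_n)$ have the distribution $\eta_\bi$, and let $\Lambda$ be drawn from $P_I$. Write $I_{-j}$ for all labels except $I_j$. The \emph{local overlap} is
\begin{equation}
\Ov_n:=\frac1n\sum_{j\in[n]}\E\Big[\min_{i\in[r]}\Pr[I_j=i\mid\Lambda,I_{-j}]\Big].
\end{equation}
This is the average overlap of $r$ product preparations that differ only at one site. For the $n$-fold product of a model $P$, it equals $\Ov(P)$.

\begin{theorem}\label{thm:free}
Every sequence of $n$-system models with error $\varepsilon$ satisfies
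\begin{equation}\label{eq:free1}
\limsup_{n\to\infty}\Ov_n\le\Gamma_{\rm ind}+\varepsilon .
\end{equation}
If the states are qubit states, or if $r=2$ and the models are sequential, then
\begin{equation}\label{eq:free2}
\limsup_{n\to\infty}\Ov_n\le\Gamma+\varepsilon .
\end{equation}
For $\varepsilon=0$, equality in \eqref{eq:free2} is attained by products of a preparation model.
\end{theorem}

\begin{corollary}\label{cor:seq}
For two states in any finite dimension, the largest overlap of an independent model whose $n$-fold products are all sequential with error zero equals $\Gamma$.
\end{corollary}

The corollary follows by applying the theorem to the products. To prove the theorem, we extract independent models from an arbitrary one.

Fix an instrument $\{\K_b\}_{b\in\mathcal B}$ on one system. Regard a probability measure $\nu$ on $\mathbb S_r\times\mathcal B$ as a family of measures $\nu_b$ on $\mathbb S_r$. Call $\nu$ \emph{admissible} if, for each $b$, the measures $(w_i/\eta_i)\,d\nu_b(w)$, $i\in[r]$, form an independent model of the operators $\K_b(\rho_i)$. Set $o(\nu):=\int\!d\nu\,\min_iw_i$.

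\begin{proposition}\label{prop:extract}
Let $c\ge0$, and suppose that $o(\nu)\le c$ for every admissible $\nu$. Then every sequence of sequential $n$-system models with error $\varepsilon$ satisfies $\limsup_n\Ov_n\le c+\varepsilon$. If the instrument consists of the identity map alone, sequentiality is not needed.
\end{proposition}

\begin{proof}
\textbf{Step 1: finitely many games.}
A \emph{game} consists of an outcome $b$, an integer $k$, a POVM $\{M_x\}$ on $k$ output systems, and a score $g(\bi,x)\in[-1,1]$. Its quantum and classical values are
\begin{align}
Q&:=\sum_{\bi,x}\eta_\bi\,g(\bi,x)\Tr[M_x\K_b^{\otimes k}(\rho_\bi)],\\
V(\nu)&:=\int\!d\nu_b^{\otimes k}\ \max_x\sum_\bi g(\bi,x)\,w^1_{i_1}\cdots w^k_{i_k}.\label{eq:value}
\end{align}
The arrays $\big(\int\!d\nu_b^{\otimes k}\,\delta_x\,w^1_{i_1}\cdots w^k_{i_k}\big)_{\bi,x}$ obtained from decision rules form a compact convex set, whose support function is \eqref{eq:value}. By separation, $\nu$ is admissible if and only if $V(\nu)\ge Q$ for every game. This is Blackwell's criterion \cite{Bla53}.

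Fix $\gamma>0$. The set $\mathcal N:=\{\nu:o(\nu)\ge c+\gamma\}$ is weakly compact and has no admissible element, and each $V$ is weakly continuous. So there are games $1,\ldots,m$ and a number $\lambda>0$ such that
\begin{equation}\label{eq:margin}
\text{every }\nu\in\mathcal N\text{ satisfies }V_a(\nu)\le Q_a-3\lambda\text{ for some }a\in[m].
\end{equation}
Fix large integers $L$ and $R$, and set $K:=L\sum_ak_a$.

\medskip\noindent\textbf{Step 2: removing correlations.}
Draw outcomes $B_1,\ldots,B_n$ from the decision rule of the instrument applied to every system, and include them in $\Lambda$. This does not change $\Ov_n$. Let $J_1,J_2,\ldots$ be independent uniform elements of $[n]$, independent of everything else. The conditional entropies
\begin{equation}
H_\ell:=H(I_{J_{\ell+1}}\mid\Lambda,J_1,\ldots,J_{\ell+1},I_{J_1},\ldots,I_{J_\ell})
\end{equation}
are non-increasing in $\ell$ and lie in $[0,\ln r]$. Hence there is an $\ell\le KR$ with $H_\ell-H_{\ell+K}\le(\ln r)/R$. Set
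\begin{equation}
U:=(\Lambda,J_1,\ldots,J_\ell,I_{J_1},\ldots,I_{J_\ell}),\qquad J:=(J_{\ell+1},\ldots,J_{\ell+K}).
\end{equation}
Let $w^j\in\mathbb S_r$ be the conditional distribution of $I_j$ given $U$. Let $\nu_U$ be the empirical distribution of the pairs $(w^j,B_j)$, $j\in[n]$.

Given $(U,J)$, compare the joint distribution of the $K$ labels $I_J$ with the product of its marginals. By the chain rule, their expected relative entropy is
\begin{equation}
KH_\ell-\sum_{q=0}^{K-1}H_{\ell+q}\le\frac{K\ln r}R .
\end{equation}
By Pinsker's inequality, their expected total variation distance is at most $\sqrt{K\ln r/(2R)}$.

\medskip\noindent\textbf{Step 3: the test.}
Divide $J$ into $L$ blocks of length $k_a$ for each game $a$. Suppose that the entries of $J$ are distinct. If all the outcomes $B_j$ in a block equal $b_a$, measure the POVM of game $a$ on that block and record its score. Otherwise, give the block the score zero. The test is passed if, for every $a$, the average score of the blocks of game $a$ is at least $Q_a-\lambda$. If $J$ has a repeated entry, which has probability at most $K^2/n$, use any fixed measurement outcomes instead.

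In quantum theory, scores of disjoint blocks are independent with means $Q_a$. By Chebyshev's inequality and the definition of a sequential model, the model therefore passes with probability at least
\begin{equation}\label{eq:pass}
1-\varepsilon-\frac m{L\lambda^2}-\frac{K^2}n .
\end{equation}
Sequentiality is what allows us to draw $B_1,\ldots,B_n$ before choosing $J$. It is not needed for the identity instrument.

The model's measurement outcomes $X$ depend only on $(\Lambda,J)$ and fresh randomness. They are thus independent of $I_J$ given $(U,J)$. Replace the conditional distribution of $I_J$ by the product of its marginals, at the cost in total variation found in Step 2.

Given $(U,J,X)$, the scores are now independent. The mean score of a block is at most the integrand of \eqref{eq:value}, evaluated at its $w^j$ and multiplied by the indicator that all its $B_j$ equal $b_a$. Given $U$, these upper bounds are independent across blocks, lie in $[-1,1]$, and have mean $V_a(\nu_U)$. If $\nu_U\in\mathcal N$, then \eqref{eq:margin} and two applications of Chebyshev's inequality bound the probability of passing by $2/(L\lambda^2)$. Comparing with \eqref{eq:pass}, we obtain
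\begin{equation}\label{eq:bad}
\Pr[\nu_U\in\mathcal N]\le\varepsilon+\frac{m+2}{L\lambda^2}+\sqrt{\frac{K\ln r}{2R}}+\frac{K^2}n .
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
Fix $J_1,\ldots,J_\ell$. If $j$ is not among them, then $U$ is a function of $(\Lambda,I_{-j})$. The map $w\mapsto\min_iw_i$ is concave, so by Jensen's inequality the $j$th expectation in $\Ov_n$ is at most $\E[\min_iw^j_i]$. Averaging gives
\begin{equation}
\Ov_n\le\E[o(\nu_U)]+\frac\ell n\le c+\gamma+\Pr[\nu_U\in\mathcal N]+\frac{KR}n .
\end{equation}
Insert \eqref{eq:bad}, and let $n\to\infty$, $R\to\infty$, $L\to\infty$, and $\gamma\to0$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
For the identity instrument, an admissible $\nu$ defines an independent model with overlap $o(\nu)$. Proposition~\ref{prop:extract} thus gives \eqref{eq:free1}. Together with Theorem~\ref{thm:overlap}(a), this proves \eqref{eq:free2} for qubits.

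Now let $r=2$ and let the models be sequential. Take $A_1,A_2$ feasible in \eqref{eq:dual}, the splitting of Lemma~\ref{lem:split}(b), the positive forms $s_b:=s_b^0$, and the instrument \eqref{eq:kraus}. Let $\nu$ be admissible for this instrument. For each $b$ separately, apply Lemma~\ref{lem:quad}, with the identity instrument, to the qubit operators $\K_b(\rho_i)$ and their independent model. The forms $s_b$ may now differ from one another. Summing over $b$ and using \eqref{eq:pointwise} gives $o(\nu)\le-F$.

Proposition~\ref{prop:extract} yields $\limsup_n\Ov_n\le\max\{-F,0\}+\varepsilon$ for every $h>0$. By \eqref{eq:limit} and Lemma~\ref{lem:split}(b), the limit of the right-hand side as $h\to0$ is at most $\sum_i\eta_i\Tr[A_i\rho_i]+\varepsilon$. Taking the infimum in \eqref{eq:dual} proves \eqref{eq:free2}. The preparation model of Section~\ref{sec:back} gives equality for $\varepsilon=0$.
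\end{proof}

\section{Conclusion}

\textbf{Summary.} Under the PBR assumptions, the ontic distributions of noisy qubit states can overlap exactly as much as a common component of the states explains. The same is true for two states in any finite dimension, in models that describe sequential measurements. Both statements hold asymptotically for the local overlap without preparation independence. For coplanar qubit states, every independent model assigns a quantum state to each ontic state.

\textbf{Future directions.} We have not determined whether $\Gamma_{\rm ind}=\Gamma$ for all ensembles in dimension three or more. For two states, this asks whether sequentiality can be dropped from Corollary~\ref{cor:seq}. For three or more states, the obstacle to our method is that the vectors $u_{b1},\ldots,u_{br}$ must lie in a two-dimensional subspace. We also do not know whether Theorem~\ref{thm:class} extends to qubit states that are not coplanar. Finally, the proof of Theorem~\ref{thm:free} uses compactness and gives no rate of convergence, which an experiment would need.

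\appendix

\section{Proof of Theorem~\ref{thm:overlap}(c)}\label{app:zero}

By \eqref{eq:gamma}, we have $\Gamma>0$ exactly when the supports share a non-zero vector. Suppose that they do not. By \eqref{eq:pbr}, it suffices to find, for some $n$, a POVM each of whose elements annihilates some $\rho_\bi$.

Let $\Pi_i$ be the projection onto $\ker\rho_i$. Then $S:=\sum_i\Pi_i$ is invertible, and $N:=\I-S/r$ is positive semi-definite with norm less than one. The operators $X_i:=S^{-1}\Pi_i$ satisfy $\sum_iX_i=\I$ and $X_i\rho_i=0$. On two systems, define
\begin{equation}
Z_{ij}:=\tfrac12\big(X_i\otimes X_j^\dagger+X_i^\dagger\otimes X_j\big),\qquad E_{ij}:=\frac{\Pi_i\otimes\I+\I\otimes\Pi_j}{2r^2}.
\end{equation}
Both operators are Hermitian and supported on $\ker(\rho_i\otimes\rho_j)$, and $E_{ij}$ is positive definite there. Also, $\sum_{i,j}Z_{ij}=\I$ and $E:=\sum_{i,j}E_{ij}\le\I$. For large $m$, the operators
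\begin{equation}
E_{ij}\otimes\I^{\otimes m}+(Z_{ij}-E_{ij})\otimes N^{\otimes m},\qquad i,j\in[r],
\end{equation}
are therefore positive semi-definite.

Add to them the operators $(\I-E)\otimes G_1\otimes\cdots\otimes G_m$, where each $G_l$ belongs to $\{N,\Pi_1/r,\ldots,\Pi_r/r\}$ and not all of them equal $N$. The total is
\begin{equation}
E\otimes\I+(\I-E)\otimes N^{\otimes m}+(\I-E)\otimes(\I-N^{\otimes m})=\I .
\end{equation}
Every element of this POVM on $m+2$ systems annihilates some $\rho_\bi$, as required. \qed

\section{Proof of Corollary~\ref{cor:chernoff}}\label{app:chernoff}

By Theorem~\ref{thm:class}, it suffices to approximate an arbitrary preparation model $P$ by finite ones. Take $\mu=\sum_iP_i$, so that $p(\omega)\in\mathbb S_r$. Triangulate $\mathbb S_r$ with mesh at most $\gamma$. Let $\lambda_v(w)$ be the barycentric coordinate of $w$ at the vertex $v$, so that $\sum_v\lambda_v(w)\,v=w$. For the vertices with $m_v:=\int\!d\mu\,\lambda_v(p)>0$, set
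\begin{equation}
P_i'(v):=v_i\,m_v,\qquad\tau'_v:=\frac1{m_v}\int\!d\mu(\omega)\ \lambda_v(p(\omega))\,\tau_\omega .
\end{equation}
Then $\sum_vP_i'(v)\tau_v'=\rho_i$, so $P'$ is a finite preparation model.

Let $a>\gamma$. Where $\min_ip_i\ge a$, every vertex with $\lambda_v(p)>0$ satisfies $v_i\ge(1-\gamma/a)p_i$ for all $i$. Thus, for $\mathbf s$ in the interior of $\mathbb S_r$,
\begin{equation}
\mathbb H_{\mathbf s}(P')=\int\!d\mu\ \sum_v\lambda_v(p)\prod_iv_i^{s_i}\ge\Big(1-\frac\gamma a\Big)\Big(\mathbb H_{\mathbf s}(P)-\mu\{0<\min_ip_i<a\}\Big).
\end{equation}
The infimum in the definition of $\xi_{\rm cl}$ can be restricted to the interior of $\mathbb S_r$ \cite{MNW24}. Letting $\gamma\to0$ and then $a\to0$ gives $\xi_{\max}(\rho_1,\ldots,\rho_r)\le\xi_{\rm cl}(P)$. The reverse inequality between the infima holds because finite preparation models are independent. \qed

\end{document}
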